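# A Short Convergence Proof of Iterative Hard Thresholding for Nonnegative Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan, Zhou, Xiu and Qi proved that, under restricted strong smoothness and convexity, iterative hard thresholding with an Armijo stepsize converges to a local minimizer of the nonnegative sparsity optimization problem. If the sparsity constraint is tight at the limit, the support is identified in finitely many steps; otherwise the limit is a global minimizer. We give a short, self-contained proof of this theorem. Comparing an iterate with later iterates of the same support shows that the objective gap contracts, so the steps are bounded by a geometric sequence. No compactness argument, projection formula or lemma on isolated accumulation points is needed. We also recover their convergence rates in a stronger form.

**Keywords:** sparsity constraint, iterative hard thresholding, whole-sequence convergence, linear rate

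**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1 Introduction

This paper deals with the nonnegative sparsity optimization problem

$$\min\ f(x)\qquad\text{s.t.}\qquad x\in S_+:=\{x\in\mathbb R^n:\ x\ge0,\ \|x\|_0\le s\}.\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is a $C^1$ function with $\inf f>-\infty$, the integer $s$ satisfies $1\le s<n$, and $\|x\|_0$ counts the nonzero entries of $x$. The standard example is compressed sensing of a nonnegative signal, where $f(x)=\|Ax-b\|^2$.

Iterative hard thresholding (IHT) [6] is the projected gradient method for such problems. Pan, Zhou, Xiu and Qi [15] equipped it with an Armijo rule and called the result improved IHT (IIHT). Their main convergence theorem [15, Thm. 3.2] says that the whole IIHT sequence converges to a local minimizer of (1) when $f$ is restricted strongly smooth and restricted strongly convex. The difficulty is that $S_+$ is not convex and the support may change from one iteration to the next.

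We know of three routes to results of this kind. The first isolates the accumulation points. It is the route of [15], and Beck and Eldar [4, Thm. 3.2] used a similar argument for least squares. The shortest version known to us is that of Zhou [16, Lemma 3.1 and Thm. 3.1], for a related algorithm without sign constraints. One proves boundedness, passes to subsequences of iterates and stepsizes, shows that every accumulation point is stationary and isolated, and applies a lemma of Moré and Sorensen [12, Lemma 4.10]. Rates require a separate argument.

The second route treats the iteration as a union of nonexpansive maps [7, 2]. Along these lines, Alcantara and Lee [1, Thm. 2.1] obtained convergence and a Q-linear rate, again without sign constraints. They use a fixed stepsize and assume that $f$ is convex with Lipschitz gradient and that the iteration map is single-valued at an accumulation point; the rate needs a further contraction condition. The third route is the Kurdyka–Łojasiewicz theory [3], together with its calculus for minima of finitely many functions [9].

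Our proof bypasses all three. For a fixed $\theta\in(0,1)$, one step of IIHT satisfies

$$f(x^{k+1})\le(1-\theta)f(x^k)+\theta f(z)$$

for every feasible $z$ with the same support as $x^k$. There are finitely many supports, so for large $k$ we may take $z$ to be an arbitrarily late iterate. Hence $f(x^k)-\lim_j f(x^j)$ decays geometrically, and so do the steps. We obtain the following.

(i) The main theorem [15, Thm. 3.2] is proved under its original hypotheses (Theorem 3.1). The entire proof consists of Proposition 2.1, Lemma 3.1 and the argument just described.

(ii) Objective values and iterates both converge Q-linearly, whether or not the sparsity constraint is tight (Theorem 3.2). This strengthens [15, Thms. 3.3 and 3.4].

(iii) The statements of [15, Thm. 3.1], which do not assume strong convexity, follow from the same lemmas (Theorem 3.3).

Several ingredients are classical. Testing a quadratic model along a segment is Nesterov's device for convex composite problems [14]; see also [8]. Summing the steps once the objective gap decays linearly is familiar from Luo and Tseng [11]. The decomposition of a sparse set into finitely many convex pieces is used in [1, 7, 9], and the local/global alternative also appears in Lu [10]. What we have not seen before is the use of later iterates as test points, which gives the contraction before any limit point is known to exist.

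Section 2 treats stationary points, Section 3 contains the convergence analysis, and Section 4 concludes. Table 1 lists our notation.

**Table 1:** Notation.

| Symbol | Meaning |
|---|---|
| $\mathrm{supp}(x)$ | The set of indices $i$ with $x_i\ne0$ |
| $\Gamma^k,\ \Gamma^*$ | $\mathrm{supp}(x^k)$ and $\mathrm{supp}(x^*)$ |
| $\mathrm P_{S_+}(x)$ | The set of points of $S_+$ nearest to $x$ in the Euclidean norm |
| $\nabla_if,\ \nabla_\Gamma f$ | The entries of $\nabla f$ indexed by $i$ and by $\Gamma$ |
| $e_i$ | The $i$th unit vector |

## 2 Stationary Points and Minimizers

In this section we fix the definitions and prove the one optimality result that we need.

### 2.1 The quadratic model

We use the regularity conditions of [15, Def. 2.2], writing $L$ and $l$ for the constants $L_{2s}$ and $l_{2s}$ there.

**Definition 2.1** *Consider the inequalities*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\tag{2}$$

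$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac l2\|y-x\|^2,\tag{3}$$

*for all $x,y\in\mathbb R^n$ with $|\mathrm{supp}(x)\cup\mathrm{supp}(y)|\le2s$. We call $f$ $2s$-restricted strongly smooth ($2s$-RSS) if (2) holds with $L>0$, $2s$-restricted strongly convex ($2s$-RSC) if (3) holds with $l>0$, and $2s$-restricted convex ($2s$-RC) if (3) holds with $l=0$.*

When both inequalities hold, $l\le L$. For $\alpha>0$ put

$$Q_\alpha(x,w):=f(x)+\langle\nabla f(x),w-x\rangle+\frac1{2\alpha}\|w-x\|^2.$$

Completing the square shows that $\mathrm P_{S_+}(x-\alpha\nabla f(x))$ is the set of minimizers of $Q_\alpha(x,\cdot)$ over $S_+$. Following [4, 15], a point $x^*\in S_+$ is *$\alpha$-stationary* if $x^*\in\mathrm P_{S_+}(x^*-\alpha\nabla f(x^*))$. Equivalently,

$$f(x^*)\le Q_\alpha(x^*,w)\qquad\forall\,w\in S_+.\tag{4}$$

### 2.2 Local and global minimality

**Proposition 2.1** *Let $x^*$ be $\alpha$-stationary and let $z\in S_+$. If $\|x^*\|_0<s$ or $\Gamma^*\subseteq\mathrm{supp}(z)$, then*

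$$\langle\nabla f(x^*),z-x^*\rangle\ge0.\tag{5}$$

*Consequently, if $f$ is $2s$-RC, then $x^*$ is a local minimizer of (1), and a global one when $\|x^*\|_0<s$.*

**Proof** By (4), $\varepsilon\nabla_if(x^*)+\varepsilon^2/(2\alpha)\ge0$ whenever $x^*+\varepsilon e_i\in S_+$. For $i\in\Gamma^*$, small $\varepsilon$ of either sign is allowed, so $\nabla_if(x^*)=0$. The left side of (5) therefore equals $\sum_{i\notin\Gamma^*}z_i\nabla_if(x^*)$.

If $\|x^*\|_0<s$, every $i$ and every $\varepsilon>0$ is allowed, so $\nabla f(x^*)\ge0$ and the sum is nonnegative. If $\|x^*\|_0=s$ and $\Gamma^*\subseteq\mathrm{supp}(z)$, the two supports coincide and the sum is zero.

Finally, (3) and (5) give $f(z)\ge f(x^*)$, and $\Gamma^*\subseteq\mathrm{supp}(z)$ holds for all $z$ near $x^*$. □

## 3 IIHT and Its Convergence

We now recall the algorithm, prove the main theorem, and then derive the rates.

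### 3.1 The algorithm

Table 2 states IIHT. The first trial stepsize, called $\alpha_0$ in [15], is denoted by $\bar\alpha$. Any feasible starting point is allowed, and ties in the projection may be broken arbitrarily. Since the results concern the infinite sequence, we omit the stopping test.

**Table 2:** The IIHT algorithm of [15].

> **Step 0** Choose $x^0\in S_+$, $\bar\alpha\in(0,1/L)$, $\sigma>0$ and $\beta\in(0,1)$. Set $k=0$.
>
> **Step 1** For $\alpha=\bar\alpha,\ \bar\alpha\beta,\ \bar\alpha\beta^2,\dots$, pick $y\in\mathrm P_{S_+}(x^k-\alpha\nabla f(x^k))$, until
> $$f(y)\le f(x^k)-\frac\sigma2\|y-x^k\|^2.\tag{6}$$
>
> **Step 2** Set $\alpha_k=\alpha$ and $x^{k+1}=y$. Increase $k$ by one and return to Step 1.

Throughout, let

$$\underline\alpha:=\min\Big\{\bar\alpha,\ \frac{\beta}{L+\sigma}\Big\}.$$

The next lemma is the usual descent estimate, stated for an arbitrary comparison point $w$.

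**Lemma 3.1** *Let $f$ be $2s$-RSS. Then Step 1 terminates, $\alpha_k\ge\underline\alpha$, and*

$$f(x^{k+1})\le Q_{\underline\alpha}(x^k,w)\qquad\forall\,w\in S_+.\tag{7}$$

**Proof** Let $y$ be the trial point for the stepsize $\alpha$. By (2) and the minimality of $y$,

$$f(y)+\frac12\Big(\frac1\alpha-L\Big)\|y-x^k\|^2\le Q_\alpha(x^k,y)\le Q_\alpha(x^k,w)\qquad\forall\,w\in S_+.$$

Taking $w=x^k$ shows that (6) holds whenever $\alpha\le1/(L+\sigma)$. So the search terminates with $\alpha_k\ge\underline\alpha$. Taking $\alpha=\alpha_k\in[\underline\alpha,1/L)$ gives (7). □

### 3.2 Convergence of the whole sequence

The following is [15, Thm. 3.2].

**Theorem 3.1** *Let $f$ be $2s$-RSS and $2s$-RSC. Then the IIHT sequence $\{x^k\}$ converges to a local minimizer $x^*$ of (1). Moreover:*

*(i) if $\|x^*\|_0=s$, then $\Gamma^k=\Gamma^*$ for all large $k$;*

*(ii) if $\|x^*\|_0<s$, then $x^*$ is a global minimizer of (1).*

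**Proof** Put $\theta:=\underline\alpha\,l\in(0,1)$. If $z\in S_+$ and $\mathrm{supp}(z)\subseteq\Gamma^k$, then $w=x^k+\theta(z-x^k)$ lies in $S_+$. By (7) and (3),

$$\begin{aligned}f(x^{k+1})&\le f(x^k)+\theta\Big(\langle\nabla f(x^k),z-x^k\rangle+\frac l2\|z-x^k\|^2\Big)\\&\le(1-\theta)f(x^k)+\theta f(z).\end{aligned}\tag{8}$$

By (6), $f(x^k)$ decreases to a limit $f_*$, which is finite because $\inf f>-\infty$. There are finitely many supports, so there is $K$ such that each $\Gamma^k$ with $k\ge K$ occurs infinitely often. Fix $k\ge K$, take $z=x^j$ in (8), and let $j\to\infty$ through the indices with $\Gamma^j=\Gamma^k$. This gives

$$f(x^{k+1})-f_*\le(1-\theta)\big(f(x^k)-f_*\big).$$

Using (6) again, we have for $k\ge K$

$$\frac\sigma2\|x^{k+1}-x^k\|^2\le f(x^k)-f_*\le(1-\theta)^{k-K}\big(f(x^K)-f_*\big).$$

Hence $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a point $x^*$ of the closed set $S_+$.

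Letting $k\to\infty$ in (7) gives (4) with $\alpha=\underline\alpha$. Proposition 2.1 now yields local minimality and (ii). Finally, $\Gamma^*\subseteq\Gamma^k$ for large $k$ and $|\Gamma^k|\le s$, which gives (i). □

The proof of the main theorem is now complete. We add two comments.

(R1) Since $l>0$, inequalities (3) and (5) show that $x^*$ is a strict local minimizer. In case (ii) it is the unique global minimizer.

(R2) Apart from (ii), the theorem remains true when the orthant is replaced by any closed convex set containing an $s$-sparse point, such as the symmetric sets of [5, 10]. Lemma 3.1 is unchanged, and the point $w$ in (8) is still feasible. For feasible $z$ with $\Gamma^*\subseteq\mathrm{supp}(z)$, one obtains (5) by taking $w=x^*+\varepsilon(z-x^*)$ in (4) and letting $\varepsilon\downarrow0$.

### 3.3 Q-linear rates

The rate for the objective values is already contained in (8). For the iterates we need two facts about the gradient step $G_k(x):=x-\alpha_k\nabla f(x)$. The first is that

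$$x^{k+1}\text{ and }G_k(x^k)\text{ agree on }\Gamma^{k+1}.\tag{9}$$

Otherwise, a small change in a positive entry of $x^{k+1}$ would give a point of $S_+$ nearer to $G_k(x^k)$. The second is a restricted form of the classical contraction property of a gradient step (cf. [13, Sect. 2.1]).

**Lemma 3.2** *Suppose that (2) and (3) hold with $l\ge0$. If $x,y,d$ are supported in a common set of at most $2s$ indices, then*

$$\langle G_k(x)-G_k(y),d\rangle\le(1-\alpha_kl)\,\|x-y\|\,\|d\|.$$

**Proof** The cases $x=y$ and $d=0$ are trivial, so we may rescale $d$ to have $\|d\|=\|x-y\|$. Let $h=\frac12\|\cdot\|^2-\alpha_kf$, whose gradient is $G_k$, and put

$$D(a,b):=h(a)-h(b)-\langle G_k(b),a-b\rangle.$$

For $a,b$ supported in the given set, (2), (3) and $\alpha_kL<1$ imply

$$0\le D(a,b)\le\tfrac12(1-\alpha_kl)\|a-b\|^2.$$

Set $u=(x+y+d)/2$ and $v=(x+y-d)/2$. Then $u-v=d$, and the vector $u-y=x-v$ has norm at most $\|x-y\|$. Therefore

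$$\langle G_k(x)-G_k(y),d\rangle=D(u,y)+D(v,x)-D(u,x)-D(v,y)\le(1-\alpha_kl)\|x-y\|^2.\qquad\square$$

**Theorem 3.2** *In the setting of Theorem 3.1, let $\theta=\underline\alpha\,l$, and let $k_0\ge0$ be any index such that $\Gamma^*\subseteq\Gamma^k$ for all $k>k_0$. Then*

$$f(x^{k+1})-f(x^*)\le(1-\theta)\big(f(x^k)-f(x^*)\big)\qquad(k>k_0),\tag{10}$$

$$\|x^{k+1}-x^*\|\le(1-\theta)\|x^k-x^*\|\qquad(k\ge k_0).\tag{11}$$

**Proof** Inequality (10) is (8) with $z=x^*$. For (11), put $d=x^{k+1}-x^*$. Both $d$ and $x^*$ are supported in $\Gamma^{k+1}$. By (9), then (5), then Lemma 3.2 on the set $\Gamma^k\cup\Gamma^{k+1}$,

$$\|d\|^2=\langle G_k(x^k)-x^*,d\rangle\le\langle G_k(x^k)-G_k(x^*),d\rangle\le(1-\alpha_kl)\|x^k-x^*\|\,\|d\|.$$

Since $\alpha_kl\ge\theta$, the claim follows. □

These estimates contain the two rate theorems of [15]. For $j\ge1$ we have $j(1-\theta)^{j-1}\le\sum_{i=0}^{j-1}(1-\theta)^i\le1/\theta$. So (10) and $f(x^{k_0+1})\le f(x^{k_0})$ give, for $k>k_0$,

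$$f(x^k)-f(x^*)\le(1-\theta)^{k-k_0-1}\big(f(x^{k_0})-f(x^*)\big)\le\frac{f(x^{k_0})-f(x^*)}{(k-k_0)\,\underline\alpha\,l},$$

which is [15, Thm. 3.3]. Also, $l\le L$ gives

$$(1-\theta)^2\le\rho:=1-2l^2\underline\alpha/L+l^2\underline\alpha^2.$$

Thus (11) implies the bound $\|x^{k+1}-x^*\|^2\le\rho\|x^k-x^*\|^2$ of [15, Thm. 3.4], without the assumption $\|x^*\|_0=s$ made there.

(R3) In [15], $\underline\alpha$ is defined as $\beta/(L+\sigma)$. This agrees with our definition when $\bar\alpha\ge\beta/(L+\sigma)$, a condition used implicitly there. The minimum cannot be dropped in general. Take $s=1$, $f(x)=\frac12\|x-e_1\|^2$, $L=l=\sigma=1$, $\beta=\frac12$, $x^0=0$ and $\bar\alpha<\frac14$. Every first trial is accepted, and $x^k=(1-(1-\bar\alpha)^k)e_1$. So (11) holds with equality, while the bound with $\rho=\frac9{16}$, obtained from $\underline\alpha=\frac14$, fails.

### 3.4 Convergence without strong convexity

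For completeness, we also derive [15, Thm. 3.1].

**Theorem 3.3** *Let $f$ be $2s$-RSS.*

*(i) We have $\inf_k\alpha_k>0$ and $\|x^{k+1}-x^k\|\to0$, and every accumulation point of $\{x^k\}$ is $\underline\alpha$-stationary.*

*(ii) If $f$ is also $2s$-RC, then every accumulation point is a local minimizer of (1), and $\|\nabla_{\Gamma^k}f(x^k)\|\to0$.*

**Proof** (i) The stepsize bound is in Lemma 3.1. By (6), $f(x^k)$ decreases to a finite limit $f_*$ and the steps tend to zero. If a subsequence converges to $x^*$, then $x^*\in S_+$ and $f(x^*)=f_*$. Passing to the limit in (7) along that subsequence gives (4).

(ii) The first claim follows from (i) and Proposition 2.1. For the second, let $d$ equal $\nabla f(x^{k+1})$ on $\Gamma^{k+1}$ and zero elsewhere. By (9) and Lemma 3.2 with $l=0$,

$$\alpha_k\|d\|^2=\langle x^{k+1}-G_k(x^{k+1}),d\rangle=\langle G_k(x^k)-G_k(x^{k+1}),d\rangle\le\|x^k-x^{k+1}\|\,\|d\|.$$

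Hence $\|d\|\le\|x^{k+1}-x^k\|/\underline\alpha\to0$. □

## 4 Conclusion

The convergence of IIHT follows from the Armijo condition and the model inequality (7). Testing (7) toward later iterates of the same support makes the sequence Cauchy, and passing to the limit in (7) makes its limit stationary. Because the contraction comes first, the analysis of accumulation points in earlier proofs is unnecessary, and a linear rate is obtained together with convergence.

As in [15], the rates hold only from some index onward. The argument does not bound $K$ or $k_0$, and it would be of interest to estimate them for structured objectives.
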